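# Recovering the sample cumulants of the noise in linear models and nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $Y=X\beta+\varepsilon$ with $\beta$ unknown, we ask how closely one can reproduce the $r$-th sample cumulant of the unobserved noise. For $r=2$ this is essentially the criterion of Golubev and Krymova. We show that the answer changes for $r\ge3$. Let the noise be Gaussian with variance $\sigma^2$, and let $X\beta$ lie within $O(\sigma)$ of the span of $O(\sqrt n)$ principal components with sufficiently small leverages. We prove an oracle inequality and a matching minimax lower bound, in which $n$ times the recovery error is $\sqrt{r\cdot r!}\,\sigma^{r-1}$ times the square root of the prediction risk, up to $O(\sigma^r)$. We then consider regression on a uniform grid, with known Hölder smoothness $m$ and i.i.d. noise of unknown law with bounded moment of order $2r$. Here we find the minimax rate for all $r\ge2$ and $m>0$. For $r\ge3$ it has three regimes.

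## 1. Introduction and main results

Suppose that we observe

$$Y=\theta+\varepsilon,\qquad \theta=X\beta, \tag{1}$$

where the $n\times p$ matrix $X$ is given, $\beta$ is a nuisance parameter, and $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. and centered.

Golubev and Krymova [1] judge an estimate of the noise level by its distance from the pseudo-estimate $\|\varepsilon\|^2/n$. They point out that the regularization parameter minimizing their bound differs from the one that is best for estimating $X\beta$. A statistician who could see $\varepsilon$ would also compute its skewness and kurtosis. How closely can these pseudo-estimates be reproduced, and does the conflict with estimating $X\beta$ persist?

Define the sample cumulants of $x\in\mathbb R^n$ by

$$\log\Big(\frac1n\sum_{i=1}^ne^{tx_i}\Big)=\sum_{r\ge1}k_r(x)\frac{t^r}{r!},$$

and measure the quality of a statistic $\tilde\kappa=\tilde\kappa(Y)$ by

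$$\Delta_r(\tilde\kappa)=n\big\{\mathbf E[\tilde\kappa-k_r(\varepsilon)]^2\big\}^{1/2}. \tag{2}$$

For $r=2$ this is, up to a bounded term, the mean square version of the criterion in [1]. Since $nk_r(\varepsilon)$ fluctuates on the scale $\sqrt n$, values $\Delta_r\ll\sqrt n$ describe second order terms.

In this section $\varepsilon=\sigma\xi$, where $\xi$ is standard Gaussian. We begin with a heuristic. Define Hermite polynomials by $e^{tx-vt^2/2}=\sum_s\mathrm{He}_s(x;v)t^s/s!$, and write $\mathrm{He}_s(x)=\mathrm{He}_s(x;1)$. The fluctuation of $nk_r(\xi)$ is close to $\sum_i\mathrm{He}_r(\xi_i)$. If the residuals contain an error $u$, this sum changes by

$$r\sum_iu_i\mathrm{He}_{r-1}(\xi_i)+\dots+\sum_iu_i^r .$$

For $r=2$ the last term is $\|u\|^2$, and the need to remove it forces undersmoothing. For $r\ge3$ and well spread $u$, the first term dominates. Its weights are uncorrelated with $\xi$ and act like an independent random direction. One therefore expects a mean square error of $r\cdot r!\,\mathbf E\|u\|^2$.

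To make this precise, let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $XX^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\bar Y_k=\langle Y,\phi_k\rangle$ and $\bar\theta_k=\langle\theta,\phi_k\rangle$. Fix an even number $d$ with $2\le d\le n$. Let $P$ be the orthogonal projection onto $V=\mathrm{span}(\phi_1,\dots,\phi_d)$, and set

$$Q=I-P,\qquad h_i=P_{ii},\qquad h=\max_ih_i .$$

We need the leverages $h_i$ to be small.

**Condition B.** *For some constant $K$, $\;hd\le K$.*

Since $h\ge d/n$, this implies $d\le\sqrt{Kn}$. It does not restrict $p$.

Let $P_\circ$ be the orthogonal projection onto $V_\circ=\{v\in V:\sum_iv_i=\sum_ih_iv_i=0\}$. With any estimate $\tilde\theta$ computed from $PY$ we associate

$$\hat\kappa_r[\tilde\theta]=k_r(QY)+\big\langle\nabla k_r(QY),\,P_\circ(Y-\tilde\theta)\big\rangle. \tag{3}$$

Apart from at most two omitted directions, this is the sample cumulant of $Y-P\tilde\theta$, linearized at the least squares residuals $QY$.

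For $\tilde\theta$ we use spectral regularizations $\hat\theta_\alpha=\sum_{k\le d}H_{\alpha k}\bar Y_k\phi_k$, with weights $H_{\alpha k}=H_\alpha(\lambda_k)\in[0,1]$. Here $\alpha$ runs over a compact set $\mathcal A\ni0$, the weights are continuous on $\mathcal A$, and $H_{0k}=1$. As in [1, 2], the family is *ordered*: any two weight vectors are comparable coordinatewise. The unknown $\sigma$ and the choice of $\alpha$ are handled by Mallows' criterion:

$$\hat\alpha=\arg\min_{\alpha\in\mathcal A}U(\alpha),\qquad U(\alpha)=\sum_{k\le d}\big[(1-H_{\alpha k})^2\bar Y_k^2+2\hat\sigma^2H_{\alpha k}\big],\qquad\hat\sigma^2=\frac2d\sum_{d/2<k\le d}\bar Y_k^2 . \tag{4}$$

In case of ties we take the smallest minimizer. Denote the prediction risk by

$$R(\alpha,\theta)=\sum_{k\le d}\big[(1-H_{\alpha k})^2\bar\theta_k^2+\sigma^2H_{\alpha k}^2\big].$$

**Theorem 1.** *Let $r\ge3$, let the noise be Gaussian, and let Condition B hold. If $\sum_{k>d/2}\bar\theta_k^2\le K\sigma^2$, then*

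$$\Delta_r\big(\hat\kappa_r[\hat\theta_{\hat\alpha}]\big)\le\sqrt{r\cdot r!}\;\sigma^{r-1}\min_{\alpha\in\mathcal A}\sqrt{R(\alpha,\theta)}+C\sigma^r, \tag{5}$$

*where $C$ depends only on $r$ and $K$.*

The next theorem shows that no other method improves the factor $\sqrt{r\cdot r!}$. For $\Theta\subset\mathbb R^n$ let $\mathcal R(\Theta)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbf E\|\tilde\theta-\theta\|^2$. All infima in this section are over arbitrary statistics, which may use $\sigma$.

**Theorem 2.** *Let $r\ge3$, let the noise be Gaussian, and let Condition B hold. Let $\Theta$ be a nonempty set such that $P\Theta\subset\Theta$ and $\|Q\theta\|^2\le K\sigma^2$ for all $\theta\in\Theta$. Then*

$$\Big|\inf_{\tilde\kappa}\sup_{\theta\in\Theta}\Delta_r(\tilde\kappa)-\sqrt{r\cdot r!}\;\sigma^{r-1}\sqrt{\mathcal R(\Theta)}\Big|\le C\sigma^r,$$

*where $C$ depends only on $r$ and $K$.*

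The proofs are in the Appendix. They use only that $(\phi_k)$ is an orthonormal basis.

**Remarks.**

1. Under these conditions, the conflict found in [1] occurs only for the variance. For every $r\ge3$, a minimax estimate of $\theta$ on $P\Theta$, inserted into (3), recovers $k_r(\varepsilon)$ optimally up to $O(\sigma^r)$. The set $\Theta$ need not be convex, and the estimate need not be linear.

2. The bound in [1] contains a logarithmic factor, like the price of adaptation for quadratic functionals [3]. In (5), choosing $\alpha$ from the data costs only an additive constant.

3. Cumulant estimates based on least squares residuals go back to Anscombe [4]. Pukelsheim [5] and McCullagh and Pregibon [6] developed the tensor theory of unbiased estimates. Müller, Schick and Wefelmeyer [7] give the first order theory of functionals of the noise law in nonparametric regression. Jin, Mackey and Syrgkanis [8] show that the error of a regression estimate enters the $r$-th cumulant of the residuals through its $r$-th power. These works concern population quantities. To our knowledge, the smallest attainable distance (2) has not been determined before for $r\ge3$.

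## 2. Recovering cumulants in nonlinear regression

We now turn to the model

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{6}$$

and write $\theta_i=f(i/n)$. We shall use a standard fact. A polynomial $q$ of degree at most $\ell$ satisfies, on any $N$ equally spaced points,

$$\max q^2\le C_\ell N^{-1}\textstyle\sum q^2 . \tag{7}$$

This is trivial for bounded $N$. For large $N$ it holds because the rescaled Gram matrices of the monomials have a nonsingular limit.

First let the noise be Gaussian, and let $f$ belong to the class $\mathcal W_2^m=\{f:\int_0^1(f^{(m)})^2\le L\}$ considered in [1], where $m\ge1$ is an integer. Take for $(\phi_k)$ the Demmler–Reinsch basis, normalized in $\mathbb R^n$. Its eigenvalues $\nu_k$ vanish for $k\le m$ and satisfy $\nu_k\asymp k^{2m}$ uniformly for $m<k\le n$ [9]. The vectors $\theta$ fill the ellipsoid $\Theta=\{\sum_k\nu_k\bar\theta_k^2\le nL\}$. Pinsker's theorem in this setting [10–12] states that

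$$\mathcal R(\Theta)\sim\mathsf P_m\,\sigma^2\Big(\frac{nL}{\sigma^2}\Big)^{1/(2m+1)},\qquad\mathsf P_m=(2m+1)^{1/(2m+1)}\Big[\frac m{\pi(m+1)}\Big]^{2m/(2m+1)}.$$

This risk is attained asymptotically by the weights $H_{\alpha k}=[1-\sqrt{\alpha\nu_k}]_+$ with a suitable $\alpha\in[0,1]$.

**Corollary.** *Fix integers $m\ge1$, $r\ge3$ and numbers $L,\sigma>0$. For Gaussian noise, as $n\to\infty$,*

$$\inf_{\tilde\kappa}\sup_{f\in\mathcal W_2^m}\Delta_r(\tilde\kappa)\sim\sqrt{r\cdot r!\;\mathsf P_m}\;\sigma^r\Big(\frac{nL}{\sigma^2}\Big)^{1/(4m+2)}. \tag{8}$$

*The estimate (3), (4) with the above weights, $\mathcal A=[0,1]$ and $d=2\lceil\sqrt n\rceil$ attains (8). It uses neither $L$ nor $\sigma$.*

*Proof.* We check the hypotheses of Theorems 1 and 2. Clearly $P\Theta\subset\Theta$, and $\sum_{k>d/2}\bar\theta_k^2\le CLn^{1-m}\le CL$.

A unit vector $v\in V$ is interpolated by a function $s$ with $\int(s^{(m)})^2\le\nu_d/n\le Cd^{2m}/n$. On an interval of length $1/d$, this function is within $C\sqrt{d/n}$ of its Taylor polynomial $q$ of degree $m-1$. The interval contains $N\asymp n/d$ design points, and over these points $\sum q^2\le C$. By (7), $v_i^2\le Cd/n$ for all $i$. Hence $h\le Cd/n$ and $hd\le C$. ∎

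For comparison, the bound of [1] for the noise level has order $n^{1/(4m+1)}(\log n)^{2m/(4m+1)}$. Thus higher cumulants can be recovered more accurately, by a power of $n$.

We next allow rough functions and drop the Gaussian assumption. For $m>0$ put $\ell=\lceil m\rceil-1$ and

$$\mathcal H^m=\{f:\ |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{m-\ell}\ \text{ for }x,y\in[0,1]\}.$$

Let $\mathcal P$ be the set of centered laws with $\mathbf E\varepsilon_1^{2r}\le M$. We take $M>(2r-1)!!$, so that $\mathcal P$ contains the standard normal law.

For small $m$, the term $\sum u_i^r$ in the heuristic is no longer negligible. To control it we regularize the tensor $Y^{\otimes r}$ rather than the vector $Y$.

Let $e_1,\dots,e_n$ be the standard basis and $I_s=\sum_ie_i^{\otimes s}$. Tensors carry the Euclidean inner product. For a sequence $a=(a_2,a_3,\dots)$, define the symmetric Wick tensors $W_s(x;a)$ by the formal identity

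$$\exp\Big\{\langle t,x\rangle-\sum_{b\ge2}\frac{a_b}{b!}\sum_it_i^b\Big\}=\sum_{s\ge0}\frac{\langle W_s(x;a),t^{\otimes s}\rangle}{s!},\qquad t\in\mathbb R^n. \tag{9}$$

For example, $W_2(x;a)=x\otimes x-a_2I_2$. In general, $W_s(x;a)+a_sI_s$ involves only $x$ and $a_2,\dots,a_{s-1}$.

Split $(0,1]$ into $2^j$ equal half-open intervals. Let $P_j$ be the orthogonal projection onto the vectors that are polynomials of degree at most $\ell$ in $i/n$ on each interval. Then $P_J=I$ for $J=\lceil\log_2n\rceil$. Put $\Pi_j=P_j-P_{j-1}$. For $\mathbf j=(j_1,\dots,j_s)$ write

$$\Pi_{\mathbf j}=\Pi_{j_1}\otimes\dots\otimes\Pi_{j_s},\qquad|\mathbf j|=\sum_lj_l,\qquad D(\mathbf j)=s\max_lj_l-|\mathbf j| .$$

Let $j_0=\lfloor\log_2n^{1/(2m+1)}\rfloor$ and $N_s=c_*\min\{n,\,n^{s/(2ms+s-1)}\}$, where $c_*=c_*(m,r)>0$ is a small constant fixed in the proof. We keep the frequencies that lie outside a slightly widened hyperbolic cross:

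$$\mathcal K_s=\big\{\mathbf j\in\{j_0+1,\dots,J\}^s:\ |\mathbf j|>s\log_2N_s+D(\mathbf j)/s\big\},\qquad A_s=\sum_{\mathbf j\in\mathcal K_s}\Pi_{\mathbf j}I_s. \tag{10}$$

The estimates $\kappa^*=(\kappa_2^*,\dots,\kappa_r^*)$ are defined by

$$\langle A_s,W_s(Y;\kappa^*)\rangle=0,\qquad s=2,\dots,r. \tag{11}$$

This system is triangular. Its $s$-th equation is linear in $\kappa_s^*$, with coefficient $-\|A_s\|^2$, which is nonzero for large $n$. The first equation gives a normalized residual sum of squares, as in [1].

**Theorem 3.** *Fix an integer $r\ge2$ and numbers $m,L>0$, $M>(2r-1)!!$. Put*

$$\gamma_r=\max\Big\{\frac1{4m+2},\ \ 1-\frac{r^2m}{2mr+r-1},\ \ 1-rm\Big\}. \tag{12}$$

*There are $c,C>0$ such that in model (6), for all sufficiently large $n$,*

$$cn^{\gamma_r}\le\inf_{\tilde\kappa}\sup_{\mathcal H^m\times\mathcal P}n\mathbf E|\tilde\kappa-k_r(\varepsilon)|\le\sup_{\mathcal H^m\times\mathcal P}\Delta_r(\kappa_r^*)\le Cn^{\gamma_r}.$$

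*For $m\ge1/(2r)$ the lower bound holds even if the noise is known to be standard Gaussian.*

**Remarks.**

1. For $r\ge3$ let $m_r$ be the positive root of $4r(r-2)m^2+2(r-1)(r-2)m=r-1$. The maximum in (12) is attained by the first term for $m\ge m_r$, by the second for $1/(2r)\le m\le m_r$, and by the third for $m\le1/(2r)$. For skewness and kurtosis,
$$m_3=\frac{\sqrt7-1}6\approx0.274,\qquad m_4=\frac{\sqrt{33}-3}{16}\approx0.172 .$$

2. For $r=2$ the first regime is absent, and $\gamma_2=\max\{1/(4m+1),\,1-2m\}$. These two exponents are familiar from variance estimation [13, 14]. For every $r$, the third regime reflects ordinary confounding of signal and noise, and it is included for completeness. The main content of the theorem is the second order range $m>1/(2r)$, where $\gamma_r<1/2$.

3. For even $r$, the middle rate is $n$ times the $r$-th power of the rate of Lepski, Nemirovski and Spokoiny [15] for estimating $\|f\|_{L_r}$. We use their moment matching device in the lower bound. Truncating multilinear forms according to combinations of resolution levels comes from work on integrals of powers of a density [16, 17]. The widening by $D(\mathbf j)/s$ in (10) avoids logarithmic losses.

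4. The estimate (11) uses $m$, but not $L$, $M$ or the noise law. We do not address adaptation to $m$, or exact constants for non-Gaussian noise.

## 3. Appendix

### 3.1. Auxiliary results

We write $\|Z\|_{L_q}=(\mathbf E|Z|^q)^{1/q}$ and $|v|_\infty=\max_i|v_i|$. The symbol $O_2(a)$ denotes a random variable whose $L_2$ norm is at most $Ca$. Constants depend only on the fixed parameters of the statement being proved.

Let the noise law belong to $\mathcal P$, with cumulants $\kappa=(\kappa_2,\dots,\kappa_r)$. Define its Appell polynomials by

$$\exp\Big\{tx-\sum_{b=2}^r\kappa_b\frac{t^b}{b!}\Big\}=\sum_l\mathrm{Ap}_l(x)\frac{t^l}{l!}.$$

Then $\mathbf E\,\mathrm{Ap}_l(\varepsilon_1)=0$ for $1\le l\le r$. For standard Gaussian noise, $\mathrm{Ap}_l=\mathrm{He}_l$.

By (9), the entry of $W_s(x;\kappa)$ in which each index $i$ occurs $l_i$ times equals $\prod_i\mathrm{Ap}_{l_i}(x_i)$. Put

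$$S_s(x)=\sum_i\mathrm{Ap}_s(x_i)=\langle I_s,W_s(x;\kappa)\rangle .$$

**Lemma 1.** *For $1\le s\le r$ and any deterministic $s$-tensor $B$,*
$$\|\langle B,W_s(\varepsilon;\kappa)\rangle\|_{L_{2r/s}}\le C\|B\|.$$
*In particular, $\|S_s(\varepsilon)\|_{L_{2r/s}}\le C\sqrt n$.*

*Proof.* Group the index tuples by their pattern of equalities and inequalities. This gives a bounded number of sums

$$\sum_{i_1<\dots<i_t}b_{i_1\dots i_t}\,\mathrm{Ap}_{l_1}(\varepsilon_{i_1})\cdots\mathrm{Ap}_{l_t}(\varepsilon_{i_t}),\qquad\sum b_{i_1\dots i_t}^2\le\|B\|^2 .$$

Each factor is centered and bounded in $L_q$, where $q=2r/s\ge2$. By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum_iZ_i\|_{L_q}^2\le C\sum_i\|Z_i\|_{L_q}^2$. Apply this successively in $i_t,\dots,i_1$, using independence at each step. ∎

**Lemma 2.** *With coefficients depending only on the indices,*

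$$n[k_r(x)-\kappa_r]=S_r(x)+\sum_{t=2}^rn^{1-t}\sum_{\substack{s_1+\dots+s_t=r\\ s_l\ge1}}c_{s_1\dots s_t}S_{s_1}(x)\cdots S_{s_t}(x). \tag{13}$$

*Consequently $n[k_r(\varepsilon)-\kappa_r]=S_r(\varepsilon)+O_2(1)$.*

*Proof.* The difference $k_r(x)-\kappa_r$ is the coefficient of $y^r/r!$ in $\log\big(1+n^{-1}\sum_{s\ge1}S_s(x)y^s/s!\big)$. Expanding the logarithm gives (13). By Lemma 1 and Hölder's inequality, a term with $t$ factors is $O_2(n^{1-t/2})$. ∎

The next lemma is a standard property of ordered families, going back to [2]. We include a short proof.

**Lemma 3.** *Let $\mathcal F\subset[0,\infty)^d$ be compact and totally ordered coordinatewise. Let $\zeta_k$ be independent and centered, with bounded fourth moments. Then any random $\hat a\in\mathcal F$ satisfies $\mathbf E|\langle\hat a,\zeta\rangle|\le C(\mathbf E\|\hat a\|^2)^{1/2}$.*

*Proof.* Add $0$ to $\mathcal F$, parametrize it by $t=\|a\|^2$, and put $Z(t)=\langle a,\zeta\rangle$. The ordering gives $\|a-a'\|^2\le|t-t'|$, so $\mathbf E[Z(t)-Z(t')]^4\le C|t-t'|^2$. Kolmogorov's chaining argument then yields $\mathbf E\sup_{t\le T}Z^4(t)\le CT^2$.

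We may assume $\tau=\mathbf E\|\hat a\|^2>0$. Using $[x-y]_+\le x^4/y^3$ on each range $2^j\tau\le t\le2^{j+1}\tau$, we obtain

$$\mathbf E\sup_t\big[|Z(t)|-t/\sqrt\tau\big]_+\le C\sqrt\tau+C\sum_{j\ge0}\frac{(2^{j+1}\tau)^2}{(2^j\sqrt\tau)^3}\le C\sqrt\tau .$$

Now substitute $t=\|\hat a\|^2$. ∎

In the rest of this subsection, the noise $\xi$ is standard Gaussian and $r\ge3$. Let $P$ be any orthogonal projection of rank $d\ge1$, and define $Q,h_i,h,V_\circ$ as in Section 1. The vectors $z=Q\xi$ and $\eta=P\xi$ are independent. Put

$$g_i^{(s)}=\mathrm{He}_s(z_i;1-h_i),\qquad g=g^{(r-1)},\qquad T=\sum_ig_i^{(r)} .$$

For $s\ge1$ the vector $g^{(s)}$ is centered, and $\mathbf Eg_i^{(s)}g_k^{(s)}=s!\,(Q_{ik})^s$. The matrix with entries $(Q_{ik})^s$ is a principal submatrix of the projection $Q^{\otimes s}$, so its norm is at most $1$.

For $s=r-1\ge2$, its diagonal entries are at least $1-(r-1)h$. Its off-diagonal absolute row sums are at most $\sum_kP_{ik}^2\le h$. Therefore

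$$(1-rh)\,r\cdot r!\;I\ \preceq\ r^2\,\mathbf Egg^\top\ \preceq\ r\cdot r!\;I. \tag{14}$$

All $L_q$ norms, $1\le q<\infty$, are equivalent on Gaussian polynomials of bounded degree, with constants independent of the dimension [18, Chapters 5–6]. Hence

$$\|\langle v,g^{(s)}\rangle\|_{L_{2r}}\le C\|v\|,\qquad1\le s\le r. \tag{15}$$

**Lemma 4.** *We have*

$$S_r(\xi)=T+r\langle g,\eta\rangle+O_2(\sqrt{hd}). \tag{16}$$

*Suppose also that $hd\le K$, and let $x=b+z$, where $b$ is deterministic and $\|b\|^2\le K$. Then*

$$nk_r(x)=T+O_2(1), \tag{17}$$

*and every deterministic unit vector $u\in V_\circ$ satisfies*

$$n\langle\nabla k_r(x),u\rangle=r\langle g,u\rangle+O_2(\sqrt h). \tag{18}$$

*Proof.* The generating function gives

$$\mathrm{He}_r(\xi_i)=\sum_l\binom rlg_i^{(r-l)}\mathrm{He}_l(\eta_i;h_i).$$

After summation over $i$, the terms $l=0,1$ are those displayed in (16). For $i\ne k$ we have $|Q_{ik}|=|P_{ik}|\le h$. So a term with $l\ge2$ has second moment at most

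$$C\sum_{i,k}|Q_{ik}|^{r-l}|P_{ik}|^l\le C\sum_ih_i^2+C\sum_{i\ne k}|P_{ik}|^r\le Chd .$$

The last step uses $r\ge3$ and $\sum_{i,k}P_{ik}^2=d$. This proves (16).

Similarly, $\mathrm{He}_s(x_i)=\sum_l\binom slc_i^{(l)}g_i^{(s-l)}$, where $c_i^{(l)}=\mathrm{He}_l(b_i;h_i)$. Here

$$c_i^{(1)}=b_i,\qquad c_i^{(2)}=b_i^2-h_i,\qquad|c_i^{(l)}|\le C(b_i^2+h_i^2)\quad(3\le l\le r).$$

Thus $\|c^{(l)}\|\le C$ for $l\ge1$, and $\sum_i|c_i^{(l)}|\le C$ for $l\ge3$. By (15), for any vector $u$ and $1\le s\le r$,

$$\Big\|\sum_iu_i\mathrm{He}_s(x_i)-\langle u,g^{(s)}\rangle-\langle u,c^{(s)}\rangle\Big\|_{L_{2r}}\le C|u|_\infty . \tag{19}$$

Taking $u=(1,\dots,1)$ gives $\|S_s(x)\|_{L_{2r}}\le C\sqrt n$ and $S_r(x)=T+O_2(1)$. Since $\kappa_r=0$, identity (13) now gives (17).

Let $u\in V_\circ$ be a unit vector. Then $|u_i|=|\langle Pe_i,u\rangle|\le\sqrt h$. The directional derivatives are $\partial_uS_1=\sum_iu_i=0$ and

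$$\partial_uS_s(x)=s\sum_iu_i\mathrm{He}_{s-1}(x_i),\qquad s\ge2.$$

They are bounded in $L_{2r}$ by (15) and (19). Hence the derivative of each product term in (13) is $O_2(n^{-1/2})$, and $n^{-1/2}\le\sqrt h$.

Finally, $|\langle u,c^{(r-1)}\rangle|\le C\sqrt h$. For $r=3$ this uses $\sum_ih_iu_i=0$. So (19) with $s=r-1$ gives (18). ∎

**Lemma 5.** *Let $\sigma=1$, $hd\le K$ and $\|Q\theta\|^2\le K$. Let $\tilde\theta$ be a function of $PY$, and put $\rho^2=\mathbf E\|\tilde\theta-P\theta\|^2$. Then*

$$\Delta_r(\hat\kappa_r[\tilde\theta])\le\big(\sqrt{r\cdot r!}+C\sqrt h\big)\rho+C. \tag{20}$$

*Proof.* The vector $P_\circ(Y-\tilde\theta)=P_\circ\eta+P_\circ(P\theta-\tilde\theta)$ is independent of $z$. Its root mean square norm is at most $\sqrt d+\rho$. We may therefore apply (18) conditionally on $\eta$, with $x=QY$. Together with (16), (17) and Lemma 2, this gives

$$n\big[\hat\kappa_r[\tilde\theta]-k_r(\xi)\big]=r\langle g,P_\circ(P\theta-\tilde\theta)\rangle-r\langle g,(P-P_\circ)\eta\rangle+O_2(1+\sqrt h\,\rho).$$

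By independence and (14), the first term has $L_2$ norm at most $\sqrt{r\cdot r!}\,\rho$. The second is $O_2(1)$, because $P-P_\circ$ has rank at most $2$. ∎

### 3.2. Proof of Theorem 1

By homogeneity, assume $\sigma=1$. Write $\bar Y_k=\bar\theta_k+\xi_k'$ and $H_k=H_{\alpha k}$. With all sums over $k\le d$,

$$U(\alpha)-\sum\xi_k'^2=R(\alpha,\theta)+2\sum(1-H_k)^2\bar\theta_k\xi_k'-\sum(2H_k-H_k^2)(\xi_k'^2-1)+2(\hat\sigma^2-1)\sum H_k,$$

$$\|\hat\theta_\alpha-P\theta\|^2=R(\alpha,\theta)+\sum H_k^2(\xi_k'^2-1)-2\sum\big[(1-H_k)-(1-H_k)^2\big]\bar\theta_k\xi_k' .$$

Consider the four families of vectors with coordinates

$$(1-H_k)|\bar\theta_k|,\qquad(1-H_k)^2|\bar\theta_k|,\qquad H_k^2,\qquad2H_k-H_k^2 .$$

Each is ordered and has squared norm at most $4R(\alpha,\theta)$. So Lemma 3 applies, after absorbing the sign of $\bar\theta_k$ into $\xi_k'$. Also, the hypothesis on $\theta$ gives $\hat\sigma^2-1=O_2(d^{-1/2})$, while $\sum H_k\le\sqrt{dR(\alpha,\theta)}$.

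Consequently, for any random $\tilde\alpha\in\mathcal A$ and $x^2=\mathbf ER(\tilde\alpha,\theta)$ with $x\ge0$,

$$|\mathbf EU(\tilde\alpha)-d-x^2|\le Cx,\qquad\mathbf E\|\hat\theta_{\tilde\alpha}-P\theta\|^2\le x^2+Cx .$$

Take $\tilde\alpha=\hat\alpha$, and let $y=\min_\alpha\sqrt{R(\alpha,\theta)}$. Comparing $U(\hat\alpha)$ with the value of $U$ at a minimizer of $R$ gives $x^2-Cx\le y^2+Cy$. Hence $x\le y+C$, and Lemma 5 applies with $\rho\le y+C$.

Since $y^2\le R(0,\theta)=d$, we have $\sqrt h\,\rho\le C$. Thus (20) implies (5). ∎

### 3.3. Proof of Theorem 2

Again let $\sigma=1$. On $P\Theta$ the statistic $PY$ is sufficient. The assumptions give

$$\mathcal R(P\Theta)\le d,\qquad\mathcal R(P\Theta)\le\mathcal R(\Theta)\le\mathcal R(P\Theta)+K .$$

The upper bound follows by applying Lemma 5 to estimates whose maximal risk on $P\Theta$ approaches $\mathcal R(P\Theta)$.

For the lower bound, let $\theta\in P\Theta$. Then $z=QY$, so $T$ and $g$ are observable. By (16) and Lemma 2,

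$$nk_r(\xi)=T+r\langle g,PY\rangle-r\langle g,\theta\rangle+O_2(1).$$

Thus any $\tilde\kappa$ yields an estimate of $r\langle g,\theta\rangle$ with root mean square error at most $\Delta_r(\tilde\kappa)+C$.

Put a finitely supported prior on $P\Theta$. The posterior covariance $\Sigma$ of $\theta$ is a function of $PY$, so it is independent of $g$. By (14), the Bayes risk for $r\langle g,\theta\rangle$ satisfies

$$r^2\,\mathbf E\,g^\top\Sigma g\ge(1-rh)\,r\cdot r!\;\mathbf E\,\mathrm{tr}\,\Sigma .$$

The minimax theorem [19, Chapter 2] states that the supremum of the Bayes risks $\mathbf E\,\mathrm{tr}\,\Sigma$ over finitely supported priors equals $\mathcal R(P\Theta)$. It remains to note that

$$\sqrt{[1-rh]_+\mathcal R(P\Theta)}\ge\sqrt{\mathcal R(P\Theta)}-\sqrt{rhd}\ge\sqrt{\mathcal R(\Theta)}-C.\qquad∎$$

### 3.4. Proof of Theorem 3: the upper bound

Put $\delta=n^{-m/(2m+1)}$, and define $\gamma_s$ by (12) with $s$ in place of $r$. Checking the cases $m\ge1/(2s)$ and $m<1/(2s)$ separately, one finds

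$$n^{\gamma_s}\asymp\sqrt n\,\delta+nN_s^{-sm},\qquad n(N_s/n)^{s-1}\le Cn^{2\gamma_s},\qquad\gamma_s\le\max\{1/2,\,1-sm\}.$$

**Step 1: the projections.** A nonempty interval of level $j$ contains $N\ge n2^{-j-1}$ design points. By (7), $|P_j(i,k)|\le C/N$ when $i/n$ and $k/n$ both lie in this interval. Entries for different intervals vanish. Together with Taylor's formula, this gives

$$|\Pi_j(i,k)|\le C2^j/n,\qquad\sum_k|\Pi_j(i,k)|\le C,\qquad|\Pi_j\theta|_\infty\le C2^{-jm}. \tag{21}$$

For $\mathbf j=(j_1,\dots,j_b)$ with $b\ge2$, put $w_{\mathbf j}(i)=\sum_k\prod_l\Pi_{j_l}(i,k)$. Use the second bound in (21) for the largest level and the first bound for the others. Since $2^{j_l}\le2n$,

$$|w_{\mathbf j}|_\infty\le Cn^{1-b}\,2^{|\mathbf j|-\max_lj_l}\le C\prod_l(2^{j_l}/n)^{1/2}. \tag{22}$$

In particular, $\sum_{\mathbf j}|w_{\mathbf j}|_\infty\le C$.

**Step 2: the cross.** At most $(D+1)^s$ vectors $\mathbf j$ have a given value of $|\mathbf j|$ and a given value $D(\mathbf j)=D$. Summing a geometric series in $|\mathbf j|$, we get

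$$\sum_{\mathbf j\in\mathcal K_s}2^{-m|\mathbf j|}\le CN_s^{-sm}\sum_{D\ge0}(D+1)^s2^{-mD/s}\le CN_s^{-sm}. \tag{23}$$

The tensor $A_s$ is an orthogonal projection of $I_s$, and $\|I_s\|^2=n$. The discarded part consists of two orthogonal pieces.

The first is $I_s-(I-P_{j_0})^{\otimes s}I_s$. Its squared norm is at most

$$s\,\big\langle(P_{j_0}\otimes I^{\otimes(s-1)})I_s,I_s\big\rangle=s\,\mathrm{tr}P_{j_0}\le Cn\delta^2.$$

The second is the sum of $\Pi_{\mathbf j}I_s$ over $\mathbf j\in\{j_0+1,\dots,J\}^s\setminus\mathcal K_s$. By (22),

$$\|\Pi_{\mathbf j}I_s\|^2=\sum_iw_{\mathbf j}(i)\le Cn^{2-s}\,2^{(1-1/s)|\mathbf j|-D(\mathbf j)/s}.$$

Summing over $|\mathbf j|\le s\log_2N_s+D/s$ gives at most $Cn^{2-s}N_s^{s-1}\sum_D(D+1)^s2^{-D/s^2}$. Therefore

$$\|I_s-A_s\|^2\le Cn\delta^2+Cn(N_s/n)^{s-1}, \tag{24}$$

where $C$ does not depend on $c_*$. Fix $c_*$ so small that the right side is at most $n/2$ for $2\le s\le r$ and large $n$. Then $\langle A_s,I_s\rangle=\|A_s\|^2\ge n/2$, and

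$$\Big\|\frac{nA_s}{\|A_s\|^2}-I_s\Big\|^2=\frac{n\|I_s-A_s\|^2}{\|A_s\|^2}\le Cn^{2\gamma_s}. \tag{25}$$

**Step 3: induction.** We prove for $s=2,\dots,r$ that

$$\|n(\kappa_s^*-\kappa_s)-S_s(\varepsilon)\|_{L_{2r/s}}\le Cn^{\gamma_s}. \tag{26}$$

By Lemma 2, the case $s=r$ gives the upper bound of the theorem.

Put $d_b=\kappa_b-\kappa_b^*$. For $2\le b<s$, the induction hypothesis and Lemma 1 give

$$\|d_b\|_{L_{2r/b}}\le C\tau_b,\qquad\tau_b:=\max\{n^{-1/2},n^{-bm}\}\le\delta .$$

The generating function (9) at $(Y;\kappa^*)$ equals the one at $(\varepsilon;\kappa)$ multiplied by $\exp\{\langle t,\theta\rangle+\sum_bd_b\sum_it_i^b/b!\}$. Since $A_s$ is symmetric, equation (11) becomes

$$(\kappa_s^*-\kappa_s)\|A_s\|^2=\langle A_s,W_s(\varepsilon;\kappa)\rangle+\mathrm{Rem}. \tag{27}$$

Here $\mathrm{Rem}$ is a linear combination, with coefficients depending only on $s$, of finitely many terms

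$$d_{b_1}\cdots d_{b_t}\,Z,\qquad Z=\big\langle A_s,\;W_q(\varepsilon;\kappa)\otimes\theta^{\otimes a}\otimes I_{b_1}\otimes\dots\otimes I_{b_t}\big\rangle, \tag{28}$$

where $q+a+\sum_lb_l=s$, $q<s$ and $2\le b_l<s$. In view of (25), (27) and Lemma 1, it suffices to bound each such term by $Cn^{\gamma_s}$ in $L_{2r/s}$.

Write $A_s=\sum_{\mathbf j\in\mathcal K_s}\sum_i\bigotimes_l\Pi_{j_l}e_i$. Split $\mathbf j=(\mathbf j',\mathbf j'')$, where $\mathbf j'$ consists of the first $q$ levels. Contracting the last $s-q$ positions produces a number $v_{\mathbf j''}(i)$. It is a product of $a$ factors of the form $(\Pi_j\theta)_i$ and $t$ factors of the form $w(i)$. By (21) and (22),

$$\sum_{\mathbf j''}|v_{\mathbf j''}|_\infty\le C\delta^a. \tag{29}$$

There are three cases.

*Case $q\ge1$.* Then $Z=\langle B,W_q(\varepsilon;\kappa)\rangle$, where

$$B=\sum_{\mathbf j''}\Big(\sum_{\mathbf j':\,(\mathbf j',\mathbf j'')\in\mathcal K_s}\Pi_{\mathbf j'}\Big)\sum_iv_{\mathbf j''}(i)\,e_i^{\otimes q}.$$

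The operator in parentheses is an orthogonal projection, so (29) gives $\|B\|\le C\sqrt n\,\delta^a$. By Lemma 1 and Hölder's inequality, the term (28) has norm at most $C\sqrt n\,\delta^{a+t}$. This is at most $C\sqrt n\,\delta$, because $a+t\ge1$.

*Case $q=0$, with $\tau_{b_l}=n^{-1/2}$ for some $l$.* Now $Z$ is deterministic, and $|Z|\le Cn\delta^a$ by (29). Since every $b_l<s$, we have $a+t\ge2$. The norm is therefore at most $C\sqrt n\,\delta^{a+t-1}\le C\sqrt n\,\delta$.

*Case $q=0$, with $\tau_{b_l}=n^{-b_lm}$ for all $l$.* This includes $t=0$. For a group $\mathbf i$ of $b$ levels we have $n^{-bm}|w_{\mathbf i}|_\infty\le C2^{-m|\mathbf i|}$, because $|w_{\mathbf i}|_\infty\le C$ and $2^J\le2n$. So an error in a lower cumulant obeys the same bound as $b$ factors of the signal. By (21) and (23), the norm is at most

$$Cn\sum_{\mathbf j\in\mathcal K_s}2^{-m|\mathbf j|}\le CnN_s^{-sm}.$$

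All three bounds are at most $Cn^{\gamma_s}$. This proves (26). ∎

### 3.5. Proof of Theorem 3: the lower bound

Fix a statistic $\tilde\kappa$, and let $\mathcal E$ be the supremum of $n\mathbf E|\tilde\kappa-k_r(\varepsilon)|$.

Choose $F\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere. For an integer $1\le k\le n$, let $u\in\mathbb R^k$ be the normalization of the vector $\big(F((i-\tfrac12)/k)\big)_{i\le k}$ to unit length. Uniformly in $k$,

$$|u|_\infty\le Ck^{-1/2},\qquad\sum_iu_i^r\asymp k^{1-r/2}.$$

Take $N=\lfloor n/k\rfloor$ consecutive blocks of $k$ indices. Let $\theta$ equal $\mu_ju$ on block $j$ and vanish outside the blocks. This vector is interpolated by disjoint rescaled copies of $F$. Hence, for some $c_0>0$, it comes from a function in $\mathcal H^m$ whenever

$$\max_j|\mu_j|\le c_0k^{1/2}(k/n)^m. \tag{30}$$

We treat each term of (12) in the range where it attains the maximum. For the first two terms the noise $\xi$ is standard Gaussian.

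**The first exponent.** Here $r\ge3$. Let $k$ be the smallest integer for which the right side of (30) is at least $1$. Then $k\to\infty$ and $N\asymp n^{1/(2m+1)}$.

Let the $\mu_j$ be independent random signs. Draw $\mu^*$ from the posterior law, conditionally independently of $\mu$ given $Y$. Let $\theta^*$ be the corresponding signal and put $\xi^*=Y-\theta^*$. The pairs $(Y,\xi)$ and $(Y,\xi^*)$ have the same law, so Lemma 2 gives

$$\mathbf E|S_r(\xi)-S_r(\xi^*)|\le2\mathcal E+C .$$

This difference is a sum of independent symmetric block contributions $Z_1,\dots,Z_N$. Apply (16) within one block, with $P=uu^\top$, $d=1$ and $h\le C/k$. On this block $Q\xi=Q\xi^*$, so

$$Z_j=r\langle g,u\rangle(\mu_j^*-\mu_j)+O_2(k^{-1/2}).$$

The two random factors are independent. The mean $\mathbf E|\mu_j^*-\mu_j|$ is a positive absolute constant. By (14) and the equivalence of moments, $\mathbf E|\langle g,u\rangle|\ge c$. Hence $\mathbf E|Z_j|\ge c$ for large $n$, and Khintchine's inequality yields

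$$\mathbf E\Big|\sum_jZ_j\Big|\ge c\,\mathbf E\Big(\sum_jZ_j^2\Big)^{1/2}\ge\frac c{\sqrt N}\sum_j\mathbf E|Z_j|\ge c\sqrt N .$$

Thus $\mathcal E\ge cn^{1/(4m+2)}$.

**The second exponent.** Here $m\ge1/(2r)$. Take $k=\lceil n^{1-r/(2mr+r-1)}\rceil$. Then $N\asymp n^{r/(2mr+r-1)}$, and the right side of (30) has order $N^{-1/(2r)}$.

Let $B$ be binomial with parameters $(r,\frac12)$. Let $\pi_0$ and $\pi_1$ be the laws of $B/r-\frac12$ conditioned on $B$ being even and odd, respectively. The difference $\pi_0-\pi_1$ acts as a multiple of an $r$-th finite difference. So both laws are centered, their moments of order below $r$ agree, and their $r$-th moments $M_0,M_1$ differ.

Under hypothesis $a\in\{0,1\}$, put $\mu_j=\tau\omega_j$, where the $\omega_j$ are i.i.d. with law $\pi_a$ and $\tau=c_1N^{-1/(2r)}$. For small $c_1$, condition (30) holds.

The hypotheses differ only in the law of the projections of the blocks on $u$. The density of one such projection, relative to $\mathcal N(0,1)$, is

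$$\int e^{\tau\omega y-\tau^2\omega^2/2}\,d\pi_a(\omega)=\sum_l\frac{\tau^l}{l!}\,\mathrm{He}_l(y)\int\omega^l\,d\pi_a(\omega).$$

By Jensen's inequality it is at least $e^{-\tau^2/2}$. So the $\chi^2$ divergence for one block is at most $4e^{\tau^2/2}\sum_{l\ge r}\tau^{2l}/l!\le Cc_1^{2r}/N$. For small $c_1$, the two laws of $Y$ are therefore within total variation distance $1/2$.

Next, $|\theta|_\infty\le CN^{-m}$. The binomial formula for Hermite polynomials gives

$$S_r(Y)-S_r(\xi)=\sum_i\theta_i^r+O_2(\sqrt n\,N^{-m})=\Gamma M_a+O_2\big(\Gamma N^{-1/2}+\sqrt n\,N^{-m}\big),$$

where $\Gamma=N\tau^r\sum_iu_i^r\asymp nN^{-rm}\asymp n^{\gamma_r}$. Since $N/n^{1/(2m+1)}\to\infty$,

$$\sqrt n\,N^{-m}=o(n^{1/(4m+2)})=o(\Gamma).$$

By Lemma 2, the statistic $S_r(Y)-n(\tilde\kappa-\kappa_r)$ estimates $\Gamma M_a$ with mean absolute error at most $\mathcal E+o(\Gamma)$. On the other hand, the total variation bound forces any statistic to have mean absolute error at least $\Gamma|M_1-M_0|/4$ under one of the hypotheses. Hence $\mathcal E\ge cn^{\gamma_r}$.

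**The third exponent.** It remains to consider $m<1/(2r)$. At least one of $\pi_0,\pi_1$ has a nonzero $r$-th cumulant. Let $\omega_1,\dots,\omega_n$ be i.i.d. with this law and independent of the standard Gaussian vector $\xi$. Put $\tau=c_0n^{-m}$, and compare the two models

$$\theta=\tau\omega,\quad\varepsilon=\xi\qquad\text{and}\qquad\theta=0,\quad\varepsilon=\xi+\tau\omega .$$

The first satisfies (30) with $k=1$. In the second, the noise law belongs to $\mathcal P$ for large $n$.

Both models give the same law of $Y$, but the $r$-th cumulants of their noise laws differ by $cn^{-rm}$. In each model, $k_r(\varepsilon)=\kappa_r+O_2(n^{-1/2})$ by Lemmas 1 and 2. Therefore $\mathcal E\ge cn^{1-rm}-C\sqrt n$. Since $1-rm>1/2$, this completes the proof. ∎
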